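\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{hypA}{Hypothesis $(A)$}
\newtheorem*{hypB}{Hypothesis $(B)$}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ppz}{\mathcal{P}_p(Z)}
\newcommand{\Pert}{\mathcal{C}}
\newcommand{\GE}{\mathcal{G}\mathrm{Eff}}
\newcommand{\RE}{\mathcal{R}\mathrm{Eff}}
\newcommand{\lell}{\curlyeqprec_C^l}
\newcommand{\sll}{\prec_C^l}
\newcommand{\eql}{\stackrel{l}{\approx}}
\newcommand{\lsl}{\lesssim_\lambda}
\newcommand{\Gto}{\xrightarrow{\Gamma^C_{\mathrm{seq}}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
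\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ls}{Ls}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Lev}{Lev}

\title{Converse stability theorems for set-valued optimization\\ in Geoffroy spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Gamma-cone convergence of set-valued objectives is sufficient for the external and internal stability of minimal solutions. In this work, we ask whether it is necessary. We consider lower semicontinuous problems on compact sets, the limit problem having an infinite domain and cone-totally bounded values. We prove that Gamma-cone convergence is equivalent to convergence of the optimal values together with stability of the solution sets under all continuous set-valued perturbations, and that a dense set of perturbations is enough. When the optimal values are merely bounded, stability still forces Gamma-cone convergence up to translations if the ordering cone is polyhedral, and this fails for every other cone. External stability alone is also characterized.

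\section{Introduction}

In Kuroiwa's approach to set-valued optimization \cite{KUR01}, decisions are ranked by comparing their whole sets of outcomes. When such a problem is approximated by a sequence of problems, one wants limits of approximate solutions to be solutions (external stability), and solutions to be recoverable from approximate ones (internal stability). Since the work of Guti\'errez \textit{et al.} \cite{GMM16}, many conditions on the data have been shown to ensure such properties; see for instance \cite{ADH20,GEO19,HLO22,KLA19}, and \cite{HAN26} for recent results on approximate solutions. Within the set order topology of Geoffroy and Larrouy \cite{GLA22}, Larrouy \cite{LAR25} introduced the sequential Gamma-cone convergence. He derived from it the external stability of relaxed minimal solutions and, under a domination hypothesis, the internal stability of Geoffroy minimal solutions.

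This convergence is demanding, because a single recovery sequence has to approximate the whole set $F(x)$. It is preserved when a continuous map $G$ is added to all the objectives, so it yields stability for all the problems $F_n+G$ at once. It is then natural to ask whether less would do. \emph{If the solutions of $F_n+G$ are stable for every continuous $G$, must $F_n$ Gamma-cone converge to $F$?} Translating $F_n$ by a vector does not change any solution set, so one must either allow translations or add a normalization.

For real-valued functions, several converse theorems are classical. Gamma-convergence can be read from Moreau--Yosida approximations \cite[Chapter 9]{DAL93} or from level sets \cite{BRW92}. Beer and Kenderov \cite{BKE88} characterized the epi-topology through the arg\,min map and the lattice operations. For convex functions, Attouch's theorem \cite{ATT84} recovers the convergence from that of the subdifferentials and one normalization. We know of no result that recovers a convergence of set-valued objectives from their solution sets. Two obstacles appear which have no scalar counterpart. First, adding a fixed \emph{set} to an objective preserves all dominations between decisions, and convex-valued perturbations may never detect it. Second, $F_n$ may oscillate between incomparable values, none of which provides a recovery sequence.\\

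\noindent We answer the question under the standing Hypothesis $(A)$ below, for infinite domains. For every ordering cone, Gamma-cone convergence is equivalent to stability under all continuous perturbations together with convergence of the unperturbed optimal values (Theorem \ref{T:values}). Stability for all $G$ may be replaced with Painlev\'e-Kuratowski convergence of the solution sets for a dense set of $G$. If the optimal values are only assumed to be bounded, then stability is equivalent to Gamma-cone convergence up to translations, provided that the cone is polyhedral or the objectives are uniformly bounded (Theorem \ref{T:poly}). For each nonpolyhedral cone there is a counterexample with bounded optimal values and continuous single-valued objectives (Theorem \ref{T:nonpoly}). We also give a necessary and sufficient condition for external stability alone (Theorem \ref{T:ext}), which is strictly weaker than Gamma-cone convergence.\\

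\noindent Section \ref{S:prelim} fixes the setting and builds the perturbations that we use as tests. Section \ref{S:ext} deals with external stability. Section \ref{S:conv} contains the converse theorems, followed by examples on the role of their assumptions. Some open questions are listed in Section \ref{S:concl}.

\section{Preliminaries and notations}\label{S:prelim}

\subsection{Background materials}

Let $X$ and $Z$ be real normed spaces, and let $C\subsetneq Z$ be a closed convex cone with nonempty interior. We write $z\le_C z'$ for $z'-z\in C$, we denote open balls by $\ball_r(x)$, and we identify a vector with the corresponding singleton. Fix $e\in\inte(C)$. The set
\[
\Lambda:=\{\lambda\in Z^*\mid \lambda\ge 0\text{ on }C,\ \lambda(e)=1\}
\]
is nonempty, convex and weak$^*$ compact, and Gerstewitz's functional
\[
p(z):=\min\{t\in\R\mid z\le_C te\}=\max_{\lambda\in\Lambda}\lambda(z)
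\]
is continuous and sublinear. The cone $C$ is \emph{polyhedral} if it is a finite intersection of closed half-spaces, that is, if $p$ is the maximum of finitely many elements of $\Lambda$.

Let $\ppz$ be the family of nonempty sets $A\subset Z$ that are $C$-proper, i.e.\ $A+C\ne Z$. As in \cite{LAR25}, $A\lell B$ means $B\subseteq\cl(A+C)$, $A\sll B$ means $B\subseteq A+c+C$ for some $c\in\inte(C)$, and $A\eql B$ means $A\lell B\lell A$. We measure these relations by the scalarization of Hern\'andez and Rodr\'iguez-Mar\'in \cite{HRM07b},
\[
\delta(A,B):=\sup_{b\in B}\,\inf_{a\in A}p(a-b),\qquad d(A,B):=\max\{\delta(A,B),\delta(B,A)\},
\]
with $\delta(A,\emptyset)=-\infty$.

A nonempty set $A$ is \emph{$C$-bounded} if $A\subseteq -te+C$ for some $t$, that is, if $d(A,0)<\infty$. It is \emph{$C$-totally bounded} if for each real $\eps>0$ it contains a finite set $A_0$ with $\delta(A_0,A)\le\eps$. We call $A_0$ an $\eps$-net of $A$. Compact and $C$-compact sets are $C$-totally bounded. If $C$ is polyhedral, say $p=\max_{j\le m}\lambda_j$, then every $C$-bounded set $A$ is $C$-totally bounded. Indeed, by Dickson's lemma, finitely many of the vectors $(\lfloor\lambda_j(a)/\eps\rfloor)_{j\le m}$, $a\in A$, suffice to minorize all of them.

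\begin{lemma}\label{L:delta}
Let $A,B,E,P,Q\in\ppz$ and $t\in\R$.
\begin{itemize}
\item[$(a)$] $\delta(A,B)>-\infty$, $\delta(A,A)=0$ and $\delta(A+te,B)=\delta(A,B)+t$.
\item[$(b)$] $\delta(A,E)\le\delta(A,B)+\delta(B,E)$ and $\delta(A+P,B+Q)\le\delta(A,B)+\delta(P,Q)$.
\item[$(c)$] $A\lell B$ if and only if $\delta(A,B)\le0$, and $A\sll B$ if and only if $\delta(A,B)<0$.
\item[$(d)$] If $A$ is $C$-bounded, then $\delta(A+w,A+S)=\delta(w,S)$ for all $w\in Z$ and $S\subseteq Z$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\delta(A,B)=\inf\{t\mid B+te\subseteq A+C\}$. Since $e\in\inte(C)$, this gives $(c)$ and the first and last claims of $(a)$. Part $(b)$ follows from the subadditivity of $p$. Hence $\delta(A,A)\le 2\delta(A,A)\le0$, and so $\delta(A,A)=0$. For $(d)$, let $s\in S$. Clearly $\delta(A+w,A+s)\le p(w-s)$. Replacing $p$ with $\lambda\in\Lambda$ in the definition of $\delta$ gives $\delta(A+w,A+s)\ge\lambda(w-s)$, because $\inf\lambda(A)$ is finite. It remains to take suprema over $\lambda$ and $s$.
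\end{proof}

\noindent Part $(d)$ is a form of R\aa dstr\"om's cancellation law \cite{RAD52}. For sequences of sets we write
\[
A_n\lesssim B_n\quad\Longleftrightarrow\quad\limsup_{n\to\infty}\delta(A_n,B_n)\le0 .
\]
This relation is transitive and compatible with Minkowski sums. The upper and lower Painlev\'e-Kuratowski limits are denoted by $\Ls$ and $\Li$.

We often use the following \emph{diagonal argument}. Suppose that, for each $k$, a choice of accuracy $1/k$ can be made for all $n\ge N_k$. We take $N_k$ strictly increasing and use the $k$th choice for $N_k\le n<N_{k+1}$. The accuracy of the resulting sequence tends to $0$.

\subsection{On Geoffroy spaces and their perturbations}

By Lemma \ref{L:delta}, a map $H$ with values in $\ppz$ is lower semicontinuous at $x$ for the set order topology $\tau^C$ of \cite{GLA22,LAR25} if and only if $\limsup_{u\to x}\delta(H(x),H(u))\le0$. It is $\tau^C$-continuous if and only if it is continuous for $d$. We set $H(K):=\bigcup_{u\in K}H(u)$. This set is the infimum of $H$ over $K$ for $\lell$, and we call it the \emph{optimal value}. Unless otherwise stated, the following hypothesis is in force.

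\begin{hypA}
The sets $D_n,D\subset X$ are nonempty and compact, and $\sup_{u\in D_n}\dist(u,D)\to0$. The maps $F_n:D_n\to\ppz$ and $F:D\to\ppz$ are lower $\tau^C$-semicontinuous. The values of $F_n$ are $C$-bounded and those of $F$ are $C$-totally bounded.
\end{hypA}

\noindent Thus, if $x_n\in D_n$, every subsequence of $\{x_n\}$ has a cluster point in $D$. In the language of \cite{LAR25}, every subsequence of $\{D_n\}$ forms a Kuratowski pair with $D$. \emph{The notation $x_n\to x$ will always include the conditions $x_n\in D_n$ and $x\in D$.} The sequential Gamma-cone convergence $F_n\Gto F$ of \cite[Definition 4.3]{LAR25} then means that, for each $x\in D$,
\begin{align}
F(x)&\lesssim F_n(x_n)\quad\text{for all }x_n\to x,\label{E:lower}\\
F_n(x_n)&\lesssim F(x)\quad\text{for some }x_n\to x.\label{E:upper}
\end{align}

Let $\Pert$ be the set of $\tau^C$-continuous maps $G:X\to\ppz$, with the topology of uniform convergence for $d$. Since $X$ is connected, the values of such a map are at finite distance from each other. Given $G\in\Pert$, we always write
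\[
H:=F+G,\qquad H_n:=F_n+G .
\]
These maps are lower $\tau^C$-semicontinuous, and their values are $C$-proper and at finite distance from each other. By the triangle inequality, for each $x\in D$, the function $\delta(H(\cdot),H(x))$ is lower semicontinuous and $\delta(H(x),H(\cdot))$ is upper semicontinuous. The same holds for $H_n$. Moreover, by compactness,
\begin{equation}\label{E:finite}
\text{for each $\eps>0$ there is a finite set $D'\subseteq D$ with }\delta(F(D'),F(D))\le\eps .
\end{equation}
Hence $F(D)$ is $C$-totally bounded. Likewise, each $F_n(D_n)$ is $C$-bounded.

\begin{lemma}[Construction of perturbations]\label{L:build}\mbox{}
\begin{itemize}
\item[$(a)$] Let $V_0,\dots,V_k\subset X$ be closed and pairwise disjoint, and let $P_0,\dots,P_k\in\ppz$ be at finite distance from each other. There is $G\in\Pert$ with $G(u)\eql P_i$ for $u\in V_i$.
\item[$(b)$] Let $Y\subset X$ be a closed set meeting $D$, and let $h:D\to\R$ be upper semicontinuous with $h\le0$ on $Y\cap D$. There is a bounded continuous $\psi:X\to\R_+$ with $\psi=0$ on $Y$ and $\psi>h$ on $D\setminus Y$.
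\end{itemize}
\end{lemma}

\begin{proof}
For $(a)$, let $L:=\max_{i,j}d(P_i,P_j)$. Choose continuous functions $\chi_i:X\to[0,L]$ equal to $0$ on $V_i$ and to $L$ on the other $V_j$. Then $G(u):=\bigcup_i(P_i+\chi_i(u)e)$ is continuous and has the required values. It is $C$-proper-valued because $\delta(P_0,G(u))\le L$.

For $(b)$, let $\omega(t):=\sup\{\max(h(u),0)\mid u\in D,\ \dist(u,Y)\le t\}$. This function is bounded and nondecreasing, and $\omega(t)\to0$ as $t\to0$ by compactness. Put $\tilde\omega(0):=0$ and $\tilde\omega(t):=\min(t,1)+t^{-1}\int_t^{2t}\omega$ for $t>0$. Then $\psi:=\tilde\omega(\dist(\cdot,Y))$ is as required.
\end{proof}

\noindent For $x\in D$, we denote by $\psi_x$ the function given by $(b)$ for $Y=\{x\}$ and $h=\delta(F(x),F(\cdot))$. Thus
\begin{equation}\label{E:psi}
\psi_x(x)=0\quad\text{and}\quad F(x)\sll F(u)+\psi_x(u)e\quad\text{for all }u\in D\setminus\{x\}.
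\end{equation}

\subsection{Minimality and stability concepts}

We use the solution concepts of \cite{LAR25}. A point $x\in D$ is a \emph{relaxed minimal solution} for $H$ if no $u\in D$ satisfies $H(u)\sll H(x)$. It is a \emph{Geoffroy minimal solution} if $H(u)\lell H(x)$ implies $H(u)\eql H(x)$. The corresponding sets satisfy $\GE(H)\subseteq\RE(H)$. The sets $\GE(H_n)$ and $\RE(H_n)$ are defined in the same way over $D_n$. We say that $u$ \emph{dominates} $x$ if $u$ lies in the strong level set $\Lev_{H(x)}(H):=\{u\in D\mid H(u)\lell H(x)\}$.

In our setting, the domination hypothesis of \cite{LAR25} holds in the following form, by the usual argument (compare \cite{HRM07}).

\begin{lemma}\label{L:dom}
For $H$, and for each $H_n$, every admissible point is dominated by a Geoffroy minimal solution.
\end{lemma}

\begin{proof}
The sets $L_x:=\Lev_{H(x)}(H)$ are nonempty and compact, and $u\in L_x$ implies $L_u\subseteq L_x$. So the intersection of a chain of such sets contains one of them. By Zorn's lemma, $L_x$ contains a minimal $L_u$, and then $u\in\GE(H)$. The proof for $H_n$ is the same.
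\end{proof}

\begin{definition}[External and internal stability]
Let $G\in\Pert$. External stability holds at $G$ if $\Ls\RE(H_n)\subseteq\RE(H)$. Internal stability holds at $G$ if, for each $y\in\GE(H)$, there are $x_n\in\GE(H_n)$ such that $H(x)\eql H(y)$ for every cluster point $x$ of $\{x_n\}$.
\end{definition}

\noindent These are the conclusions of \cite[Theorems 4.4 and 4.7]{LAR25}, required of all cluster points. We shall also consider the inclusions
\begin{align}
\Ls\GE(F_n+G)&\subseteq\RE(F+G),\label{E:ext}\\
\GE(F+G)&\subseteq\Li\RE(F_n+G).\label{E:int}
\end{align}
Both hold if the sets $\RE(H_n)$ converge to $\RE(H)$, and also if the sets $\GE(H_n)$ converge to $\cl\GE(H)$, in the sense of Painlev\'e-Kuratowski.

\section{Characterization of external stability}\label{S:ext}

We show that external stability under all perturbations amounts to a Gamma-cone convergence in which the limit may be shifted by sets.

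\subsection{The transfer property}

\begin{definition}[Transfer property]
A sequence $\{S_n\}$ of nonempty subsets of $Z$ is attained at $x\in D$ if $F_n(x_n)\lesssim F(x)+S_n$ for some $x_n\to x$. It is attained if it is attained at some point. The transfer property holds if $D\subseteq\Li D_n$ and if, for all distinct $x,y\in D$ and all $y_n\to y$, there is a sequence $\{S_n\}$ attained at $x$ such that $F(y)+S_n\lesssim F_n(y_n)$.
\end{definition}

\begin{example}\label{X:transfer}
If $F_n\Gto F$, the transfer property holds with $S_n=\{0\}$. It also holds if $D_n=D$ and $F_n=F+K_n$, for arbitrary $C$-bounded sets $K_n$.
\end{example}

\noindent The next lemma extracts a shift from a single comparison of Minkowski sums. It is essential that $P$ and $Q$ do not depend on $A'$ and $B'$.

\begin{lemma}[A universal test]\label{L:pair}
Let $A,B$ be $C$-totally bounded and let $\eps>0$. There are $P,Q\in\ppz$, with $d(P,Q)<\infty$ and $\delta(A+P,B+Q)\le\eps$, that have the following property. If $A',B'$ are $C$-bounded and $\delta(A'+P,B'+Q)<t$ for some $t\in\R$, then there is a nonempty set $S\subseteq Z$ with
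\[
B'\subseteq B+S\quad\text{and}\quad\delta(A',A+S)\le t+\eps .
\]
\end{lemma}

\begin{proof}
Let $A_0,B_0$ be $\eps$-nets of $A,B$. For each of the finitely many maps $\alpha:B_0\to A_0$, set $P_\alpha:=\{b-\alpha(b)\mid b\in B_0\}$. Note that $B_0\subseteq A+P_\alpha$. We choose $P$ and $Q$ so that $\delta(A'+P,B'+Q)<t$ implies
\begin{equation}\label{E:allalpha}
\delta(A'+P_\alpha,b')<t\quad\text{for all $\alpha$ and all }b'\in B'.
\end{equation}

If $C\cup(-C)=Z$, then $\lell$ is total on finite sets. We take $Q:=\{0\}$ and let $P$ be a greatest $P_\alpha$.

Otherwise there is $v\in Z$ with $\kappa:=\min\{p(v),p(-v)\}>0$. Let $\{\alpha_j\}$ list each map $\alpha$ infinitely often, and put
\[
Q:=\{2^jv\mid j\ge1\},\qquad P:=\bigcup_{j\ge1}\,(2^jv+P_{\alpha_j}).
\]
Then $0\notin Q+C$ and $d(P,Q)<\infty$, so $P,Q\in\ppz$. Assume that $\delta(A'+P,B'+Q)<t$ and fix $b'\in B'$. For each $j$ there are $a'\in A'$, $l\ge1$ and $z\in P_{\alpha_l}$ such that $p(a'+2^lv+z-b'-2^jv)<t$. Hence
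\begin{equation}\label{E:gap}
\kappa\,|2^l-2^j|\le p\big((2^l-2^j)v\big)\le t+\delta(0,A')+p(b'-z).
\end{equation}
The right-hand side is bounded independently of $j$, so $l=j$ for all large $j$. Choosing a large $j$ with $\alpha_j=\alpha$ gives \eqref{E:allalpha}.

In both cases $B_0+Q\subseteq A+P$, so $\delta(A+P,B+Q)\le\eps$.

Now let $b'\in B'$. We claim that some $b\in B_0$ satisfies $\delta(A',A_0+b'-b)<t$. If not, for each $b\in B_0$ we can choose $\alpha(b)\in A_0$ with $\delta(A',\alpha(b)+b'-b)\ge t$. Then $\delta(A'+P_\alpha,b')\ge t$, contrary to \eqref{E:allalpha}. Let $S$ be the set of the differences $b'-b$ obtained in this way. Then $B'\subseteq B+S$ and $\delta(A',A_0+S)\le t$, whence $\delta(A',A+S)\le t+\eps$.
\end{proof}

\subsection{Necessity and sufficiency of the transfer property}

\begin{lemma}\label{L:exttest}
Assume that \eqref{E:ext} holds on a dense subset of $\Pert$. Let $G\in\Pert$ and $x\in D$ satisfy $H(x)\sll H(u)$ for all $u\in D\setminus\{x\}$. Then, for any points $u_n\in D_n$, there is $x_n\to x$ with $H_n(x_n)\lesssim H_n(u_n)$.
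\end{lemma}

\begin{proof}
Let $\eps>0$. By upper semicontinuity and compactness, there is $\eta\in(0,\eps)$ such that $\delta(H(x),H(u))<-2\eta$ on $D\setminus\ball_\eps(x)$. Take $G'$ within distance $\eta$ of $G$ that satisfies \eqref{E:ext}. Then $\RE(F+G')\subseteq\ball_\eps(x)$. By Lemma \ref{L:dom}, some $x_n\in\GE(F_n+G')$ dominates $u_n$ for $F_n+G'$, so that $\delta(H_n(x_n),H_n(u_n))\le2\eps$. All cluster points of $\{x_n\}$ lie in $\ball_\eps(x)$, hence $x_n\in\ball_\eps(x)$ eventually. We conclude by the diagonal argument.
\end{proof}

\noindent By \eqref{E:psi}, the lemma applies to $G=\psi_xe$. Under its density assumption, for any $x\in D$ and any $u_n\in D_n$, we therefore have
\begin{equation}\label{E:rough}
F_n(x_n)\lesssim F_n(u_n)+\|\psi_x\|_\infty\,e\quad\text{for some }x_n\to x.
\end{equation}

\begin{theorem}[Characterization of external stability]\label{T:ext}
The following are equivalent.
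\begin{itemize}
\item[$(i)$] The transfer property holds.
\item[$(ii)$] External stability holds at every $G\in\Pert$.
\item[$(iii)$] Inclusion \eqref{E:ext} holds on a dense subset of $\Pert$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume $(i)$ and let $y\in\Ls\RE(H_n)$. Since $y\in D\subseteq\Li D_n$, there is $y_n\to y$ with $y_n\in\RE(H_n)$ for infinitely many $n$. If $y\notin\RE(H)$, then $H(x)+\eps e\lell H(y)$ for some $x\ne y$ and $\eps>0$. The transfer property and the continuity of $G$ give $\{S_n\}$ and $x_n\to x$ with
\[
H_n(x_n)+\eps e\lesssim H(x)+S_n+\eps e\lesssim H(y)+S_n\lesssim H_n(y_n).
\]
So $H_n(x_n)\sll H_n(y_n)$ eventually, a contradiction. This proves $(ii)$, which clearly implies $(iii)$.

Assume $(iii)$. By \eqref{E:rough}, $D\subseteq\Li D_n$. Let $x\ne y$, $y_n\to y$ and $\eps>0$. Take $P,Q$ from Lemma \ref{L:pair} for $A=F(x)$ and $B=F(y)$. By Lemma \ref{L:build}$(a)$, there is $G_0\in\Pert$ with $G_0(x)\eql P$ and $G_0(y)\eql Q+2\eps e$. The function $h:=\delta\big((F+G_0)(x),(F+G_0)(\cdot)\big)$ satisfies $h(x)=0$ and $h(y)\le-\eps$. Let $\psi$ be given by Lemma \ref{L:build}$(b)$ with $Y=\{x,y\}$. Then Lemma \ref{L:exttest} applies to $G:=G_0+\psi e$, and yields $x_n\to x$ with
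\[
F_n(x_n)+P\lesssim F_n(y_n)+Q+2\eps e .
\]
We apply Lemma \ref{L:pair} with $t=3\eps$. For all large $n$, we obtain a set $S_n$ such that
\[
F_n(y_n)\subseteq F(y)+S_n,\qquad\delta(F_n(x_n),F(x)+S_n)\le4\eps,
\]
and moreover $\|x_n-x\|<\eps$. The diagonal argument gives $(i)$.
\end{proof}

\section{Converse stability results for set-valued minimization problems}\label{S:conv}

In this section we compare the following four properties.
\begin{itemize}
\item[$(\Gamma)$] There are vectors $z_n\in Z$ such that $F_n-z_n\Gto F$.
\item[$(S_1)$] External and internal stability hold at every $G\in\Pert$.
\item[$(S_2)$] For all $G$ in a dense $G_\delta$ subset of $\Pert$, both $\GE(H_n)$ and $\RE(H_n)$ converge in the sense of Painlev\'e-Kuratowski to $\RE(H)$, and $\RE(H)=\cl\GE(H)$.
\item[$(S_3)$] Each of the inclusions \eqref{E:ext} and \eqref{E:int} holds on a dense subset of $\Pert$.
\end{itemize}

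\subsection{From convergence to stability}

The first implication below is essentially due to Larrouy \cite{LAR25}. The second is a category argument in the tradition of Fort \cite{FOR51}. Related generic results can be found in \cite{KLA22} for set optimization and in \cite{TZL24} for scalar problems.

\begin{proposition}\label{P:direct}
We have $(\Gamma)\Rightarrow(S_1)\Rightarrow(S_2)\Rightarrow(S_3)$.
\end{proposition}

\begin{proof}
Assume $(\Gamma)$. Translations do not change solution sets, so we may take $z_n=0$. External stability follows from Example \ref{X:transfer} and Theorem \ref{T:ext}. Let $y\in\GE(H)$, take $y_n\to y$ as in \eqref{E:upper}, and let $x_n\in\GE(H_n)$ dominate $y_n$. Since $D\subseteq\Li D_n$, a convergent subsequence can be completed to a convergent sequence, so \eqref{E:lower} also holds along subsequences. Along a subsequence of $\{x_n\}$ with limit $x$, we get $H(x)\lesssim H_n(x_n)\lesssim H_n(y_n)\lesssim H(y)$. Hence $H(x)\eql H(y)$, and $(S_1)$ holds.

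Assume $(S_1)$. Let $c$ range over a countable dense subset of $D$ and $r$ over the positive rationals. Let $\mathcal O_{c,r}$ be the set of $G\in\Pert$ such that
\[
\RE(H)\cap\cl\ball_r(c)=\emptyset\qquad\text{or}\qquad\Lev_{H(y)}(H)\subseteq\ball_{2r}(c)\ \text{ for some }y\in D.
\]
The first condition says that the upper semicontinuous function $\inf_{x\in D}\delta(H(x),H(\cdot))$ is negative on $D\cap\cl\ball_r(c)$. The second says that the lower semicontinuous function $\delta(H(\cdot),H(y))$ is positive on $D\setminus\ball_{2r}(c)$. Both sets are compact, so $\mathcal O_{c,r}$ is open.

If the first condition fails, take $y\in\RE(H)\cap\cl\ball_r(c)$. For any $\eta>0$, adding $\eta\min(1,\|\cdot-y\|)e$ to $G$ reduces the level set at $y$ to $\{y\}$. It follows that, for every $G$, the set $\{\psi\mid G+\psi e\in\mathcal O_{c,r}\}$ is open and dense in the Banach space of bounded continuous functions on $X$. By Baire's theorem, the $G_\delta$ set $\mathcal O:=\bigcap_{c,r}\mathcal O_{c,r}$ is dense in $\Pert$.

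Let $G\in\mathcal O$, $x\in\RE(H)$ and let $r>0$ be rational. Choosing $c\in\ball_r(x)$, we find a level set $\Lev_{H(y)}(H)\subseteq\ball_{3r}(x)$. It contains a point of $\GE(H)$ by Lemma \ref{L:dom}. By internal stability, $\GE(H_n)$ meets $\ball_{3r}(x)$ eventually. Thus $\RE(H)\subseteq\cl\GE(H)$ and
\[
\RE(H)\subseteq\Li\GE(H_n)\subseteq\Ls\RE(H_n)\subseteq\RE(H).
\]
In particular $\RE(H)$ is closed, and $(S_2)$ follows. Clearly $(S_2)$ implies $(S_3)$.
\end{proof}

\subsection{Construction of recovery sequences}

Our task is now to replace the sets $S_n$ of the transfer property with vectors. We need a bound on the optimal values.

\begin{hypB}
There is $M>0$ such that $d(F_n(D_n),0)<M$ for all $n$.
\end{hypB}

\noindent Under $(B)$, all values of $F_n$ lie in $-Me+C$, and at least one of them meets $Me-C$. They may still be unbounded, so we truncate them. Given $\lambda\in\Lambda$ and $R\in\R$, we put $B^R:=\{b\in B\mid\lambda(b)\le R\}$ and write
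\[
A_n\lsl B_n\quad\Longleftrightarrow\quad A_n\lesssim B_n^R\ \text{ for every }R\in\R .
\]

\begin{lemma}\label{L:trunc}
The relation $\lsl$ is transitive and is implied by $\lesssim$. If $A$ is $C$-totally bounded, $w_n\in Z$ and $S_n\subseteq Z$, then $A+w_n\lsl A+S_n$ if and only if $w_n\lsl S_n$.
\end{lemma}

\begin{proof}
It is clear that $\lesssim$ implies $\lsl$. Transitivity holds because $\lambda(c)\le R$ and $p(b-c)\le1$ imply $\lambda(b)\le R+1$. If $A_0$ is an $\eps$-net of $A$, then
\begin{equation}\label{E:trunc}
(A+S_n)^R\subseteq A+S_n^{R-\inf\lambda(A)},\qquad A_0+S_n^R\subseteq(A+S_n)^{R+\max\lambda(A_0)}.
\end{equation}
The first inclusion gives the ``if'' part. If $A+w_n\lsl A+S_n$, the second gives $\limsup_n\delta(A+w_n,A+S_n^R)\le\eps$ for every $\eps>0$. We conclude by Lemma \ref{L:delta}$(d)$.
\end{proof}

\noindent The next result produces one sequence $y_n\to y$ that serves countably many points of $F(y)$ at once. Each of these points is tested at a different place in $D$. The tests are truncated complements, as in the duality between erosion and dilation in mathematical morphology \cite{MAT75}.

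\begin{proposition}[Simultaneous approximation]\label{P:simul}
Assume that $D$ is infinite and that $(B)$ and $(S_3)$ hold. Let $\lambda\in\Lambda$, $y\in D$ and $b_1,b_2,\ldots\in F(y)$. There is $y_n\to y$ such that, for every $u_n\to u$ and every $i$, one can find $w_n\in Z$ with
\[
b_i+w_n\in F_n(y_n)\quad\text{and}\quad F(u)+w_n\lsl F_n(u_n).
\]
\end{proposition}

\begin{proof}
Since $D$ is infinite, there are pairwise disjoint closed balls $V_1,V_2,\dots$ of positive radii, with centers $x^i\in D$, that do not contain $y$. Write $\psi_i:=\psi_{x^i}$, and shrink $V_i$ so that $\psi_i\le1$ on $V_i$.

\smallskip\noindent\textbf{Step 1.} We build a perturbation. Fix an integer $k\ge1$ and let $N:=M+k+2$. For $i\le k$, set
\[
P_i:=\{z\in Z\mid\lambda(z)\ge-N,\ \ \delta(F(x^i)+z,b_i)\ge1/k\}.
\]
Since $\delta(F(x^i)+z,b_i)\ge\lambda(z)+\inf\lambda(F(x^i))-\lambda(b_i)$, there is $L\ge0$ with $\{\lambda\ge L\}\subseteq P_i$ for all $i\le k$. Put $Q:=\{0\}\cup\{\lambda\ge L+N\}$. The sets $Q,P_1,\dots,P_k$ lie between the half-spaces $\{\lambda\ge L+N\}$ and $\{\lambda\ge-N\}$. They are therefore $C$-proper and at finite distance from each other.

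By Lemma \ref{L:build}$(a)$ and Tietze's theorem, there is $G_0\in\Pert$ with $G_0(y)\eql Q$ and $G_0(u)\eql P_i+\psi_i(u)e$ for $u\in V_i$, $i\le k$. For $u\in V_i\cap D$, \eqref{E:psi} gives
\[
\delta\big((F+G_0)(u),(F+G_0)(y)\big)\ge\delta(F(x^i)+P_i,b_i)\ge1/k .
\]
Apply Lemma \ref{L:build}$(b)$ to $h:=-\delta\big((F+G_0)(\cdot),(F+G_0)(y)\big)$ and $Y:=\{y\}\cup V_1\cup\dots\cup V_k$. The map $G:=G_0+\psi e$ agrees with $G_0$ on $Y$, and $\delta(H(u),H(y))>0$ for all $u\in D\setminus\{y\}$.

\smallskip\noindent\textbf{Step 2.} We use \eqref{E:int}. Choose $r\in(0,1/k)$ with $d(G(u),G(y))\le1/(4k)$ on $\ball_r(y)$. Then choose $\eta\in(0,1/(4k))$ with $\delta(H(u),H(y))>2\eta$ on $D\setminus\ball_r(y)$. Take $G'$ within distance $\eta$ of $G$ that satisfies \eqref{E:int}. A point of $\GE(F+G')$ that dominates $y$ must lie in $\ball_r(y)$. So, for all large $n$, there is $y_n\in\RE(F_n+G')\cap\ball_r(y)$. Its minimality gives
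\begin{equation}\label{E:notdom}
\delta\big(F_n(u)+G(u),F_n(y_n)+Q\big)>-1/k\quad\text{for all }u\in D_n .
\end{equation}

Let $i\le k$, $u\in V_i\cap D_n$ and $t:=1/k+\psi_i(u)\le2$. By \eqref{E:notdom}, there are $b'\in F_n(y_n)$ and $q\in Q$ with $\delta(F_n(u)+P_i,b'+q)>-t$. Hence, for every $a'\in F_n(u)$,
\[
z:=b'+q-a'-te\notin P_i .
\]
Suppose that $a'\in F_n(u)^k$. By $(B)$ we have $\lambda(b')\ge-M$, so $\lambda(z)\ge\lambda(q)-N$. As $z\notin P_i$, this forces $q=0$, and then $\delta(F(x^i)+z,b_i)<1/k$. Consequently $w:=b'-b_i$ satisfies
\begin{equation}\label{E:w}
b_i+w\in F_n(y_n)\quad\text{and}\quad\delta\big(F(x^i)+w,F_n(u)^k\big)\le2/k+\psi_i(u).
\end{equation}
This is also true when $F_n(u)^k$ is empty.

\smallskip\noindent\textbf{Step 3.} We let $k$ tend to infinity. The balls $V_i$ and the functions $\psi_i$ do not depend on $k$. The diagonal argument gives $k(n)\to\infty$ and $y_n\to y$ such that, for large $n$, \eqref{E:w} has a solution $w$ with $k=k(n)$ for all $i\le k(n)$ and all $u\in V_i\cap D_n$. If $u_n\to x^i$, then $u_n\in V_i$ eventually and $\psi_i(u_n)\to0$. This proves the assertion for the index $i$ when $u=x^i$.

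Let now $u_n\to u\ne x^i$. By Theorem \ref{T:ext}, there are $\{S_n\}$ and $x_n\to x^i$ with $F_n(x_n)\lesssim F(x^i)+S_n$ and $F(u)+S_n\lesssim F_n(u_n)$. Take the vectors $w_n$ just found for $\{x_n\}$. Then $F(x^i)+w_n\lsl F(x^i)+S_n$. Using Lemma \ref{L:trunc} twice, we get $F(u)+w_n\lsl F(u)+S_n\lesssim F_n(u_n)$.
\end{proof}

\noindent The vectors $w_n$ still depend on $i$. An averaging argument removes this dependence. We call a sequence $\{a_n\}\subset Z$ \emph{bounded above} if $\sup_np(a_n)<\infty$. For such a sequence, $A_n\lsl a_n$ is the same as $A_n\lesssim a_n$.

\begin{proposition}[Existence of a least shift]\label{P:shift}
Assume that $D$ is infinite and that $(B)$ and $(S_3)$ hold. There is a sequence $\{z_n\}\subset Z$, bounded above, such that
\begin{itemize}
\item[$(a)$] $\{z_n\}$ is attained at every point of $D$;
\item[$(b)$] $z_n\lsl S_n$ for every $\lambda\in\Lambda$ and every attained sequence $\{S_n\}$;
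\item[$(c)$] $F(u)+z_n\lsl F_n(u_n)$ for every $\lambda\in\Lambda$ and every $u_n\to u$.
\end{itemize}
\end{proposition}

\begin{proof}
The transfer property holds by Theorem \ref{T:ext}, so $(c)$ follows from $(b)$ and Lemma \ref{L:trunc}. To prove $(a)$ and $(b)$, we first fix $y\in D$ and $\lambda\in\Lambda$. Choose $b_1,b_2,\ldots\in F(y)$ with $\delta(\{b_1,\dots,b_k\},F(y))\to0$, and let $\{y_n\}$ be given by Proposition \ref{P:simul}. By Lemma \ref{L:trunc}, for every attained $\{S_n\}$ and every $i$ there are $w_n^i\in Z$ with
\begin{equation}\label{E:star}
b_i+w_n^i\in F_n(y_n)\quad\text{and}\quad w_n^i\lsl S_n .
\end{equation}
In Steps 1 and 2, $\{S_n\}$ is an attained sequence with $F(y)+S_n\lesssim F_n(y_n)$, and the $w_n^i$ are as in \eqref{E:star}.

\smallskip\noindent\textbf{Step 1.} We compare the vectors $w_n^i$. By $(B)$ and \eqref{E:rough}, there are $u_n\to y$ and $a_n\in F_n(u_n)$ with $\{a_n\}$ bounded above. Proposition \ref{P:simul} gives $w_n$ with $b_1+w_n\in F_n(y_n)$ and $F(y)+w_n\lesssim a_n$. As $F(y)$ is $C$-bounded, $\{w_n\}$ is bounded above. So $\{F_n(y_n)\}$ has a selection that is bounded above.

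For any such selection $\{a_n'\}$, there are $c_n\in F(y)$ and $s_n\in S_n$ with $c_n+s_n\lesssim a_n'$. Then $\{s_n\}$ is bounded above, so $w_n^j\lesssim s_n$ for each $j$. In particular, each $\{w_n^j\}$ is bounded above. We may therefore take $a_n'=b_i+w_n^i$, and we obtain points $c_n^i\in F(y)$ such that
\[
c_n^i+w_n^j\lesssim b_i+w_n^i\quad\text{for all }i,j .
\]

\smallskip\noindent\textbf{Step 2.} We average over a cycle. Let $\eps>0$ and let $k$ be such that $\{b_1,\dots,b_k\}$ is an $\eps$-net of $F(y)$. For all large $n$ and all $i,j\le k$,
\[
c_n^i+w_n^j\le_Cb_i+w_n^i+\eps e\quad\text{and}\quad\delta\big(w_n^i,S_n^{1/\eps}\big)\le\eps .
\]
Fix such an $n$. For $i\le k$, choose $\pi(i)\le k$ with $b_{\pi(i)}\le_Cc_n^i+\eps e$. Then
\begin{equation}\label{E:cycle}
b_{\pi(i)}+w_n^j\le_Cb_i+w_n^i+2\eps e\quad\text{for all }i,j\le k.
\end{equation}
The map $\pi$ permutes some nonempty set $I\subseteq\{1,\dots,k\}$. Put $z_n:=|I|^{-1}\sum_{i\in I}w_n^i$. When we average \eqref{E:cycle} over $i\in I$, the points $b_i$ cancel, and we get $w_n^j\le_Cz_n+2\eps e$ for all $j\le k$. By \eqref{E:star} and the convexity of $p$,
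\[
\delta\big(F_n(y_n),F(y)+z_n\big)\le3\eps\quad\text{and}\quad\delta\big(z_n,S_n^{1/\eps}\big)\le\eps .
\]
The diagonal argument gives a sequence $\{z_n\}$ with $F_n(y_n)\lesssim F(y)+z_n$ and $z_n\lsl S_n$. It is attained at $y$, and it is bounded above because $\{S_n\}$ has a selection that is. By Lemma \ref{L:trunc},
\begin{equation}\label{E:below}
F(y)+z_n\lsl F_n(y_n).
\end{equation}

\smallskip\noindent\textbf{Step 3.} We prove $(b)$ for the fixed $\lambda$. Let $\{T_n\}$ be attained and let $R\in\R$. Applying \eqref{E:star} to $\{T_n\}$ gives $F_n(y_n)\lesssim b_i+T_n^R$ for each $i$. By the choice of the $b_i$, it follows that $F_n(y_n)\lesssim F(y)+T_n^R$. Hence $F_n(y_n)\lsl F(y)+T_n$, by \eqref{E:trunc}. Together with \eqref{E:below} and Lemma \ref{L:trunc}, this yields $z_n\lsl T_n$.

\smallskip\noindent\textbf{Step 4.} Let $\{z_n'\}$ be constructed from another pair $(y',\lambda')$. Both sequences are attained and bounded above, so Step 3 gives $z_n\lesssim z_n'\lesssim z_n$. Thus $\{z_n\}$ is attained at $y'$ and satisfies $(b)$ for $\lambda'$ as well.
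\end{proof}

\subsection{From stability to convergence}

Our first converse theorem holds for every ordering cone. The only values it refers to are the optimal values of the unperturbed problems.

\begin{theorem}[Characterization of the Gamma-cone convergence]\label{T:values}
Assume $(A)$ and let $D$ be infinite. For each $j\in\{1,2,3\}$,
\[
F_n\Gto F\quad\Longleftrightarrow\quad(S_j)\text{ holds and }\ d(F_n(D_n),F(D))\to0 .
\]
\end{theorem}

\begin{proof}
Let $F_n\Gto F$. Then $(S_j)$ holds by Proposition \ref{P:direct}. From \eqref{E:upper} and \eqref{E:finite} we get $F_n(D_n)\lesssim F(D)$. If $F(D)\lesssim F_n(D_n)$ failed, compactness and the inclusion $D\subseteq\Li D_n$ would give $\eps>0$ and $u_n\to u$ with $\delta(F(u),F_n(u_n))>\eps$ for infinitely many $n$. This contradicts \eqref{E:lower}.

Conversely, assume $(S_j)$ and $d(F_n(D_n),F(D))\to0$. Then $(S_3)$, $(B)$ and the transfer property hold. Let $\{S_n\}$ be attained at $x$, and let $u\in D$. There is $\{T_n\}$ attained at $u$ with $F(x)+T_n\lesssim F(x)+S_n$: we use the transfer property if $u\ne x$, and $T_n=S_n$ otherwise. Since $F(D)\lesssim F_n(D_n)\lesssim F(u)+T_n$, the $C$-bounded set $A:=F(x)+F(D)$ satisfies
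\[
A\lesssim F(x)+F(u)+T_n\lesssim F(x)+F(u)+S_n .
\]
As $u$ is arbitrary, \eqref{E:finite} gives $A\lesssim A+S_n$. By Lemma \ref{L:delta}$(d)$, $0\lesssim S_n$. This holds for every attained sequence, so the transfer property implies \eqref{E:lower}.

Let $\{z_n\}$ be given by Proposition \ref{P:shift}, and fix $\lambda\in\Lambda$. Part $(c)$ of that proposition and the compactness argument of the first paragraph give $F(D)+z_n\lsl F_n(D_n)\lesssim F(D)$. By Lemma \ref{L:trunc}, $z_n\lesssim0$. Since $\{z_n\}$ is attained at every point, \eqref{E:upper} follows.
\end{proof}

\noindent We now drop the convergence of the optimal values.

\begin{theorem}[Convergence recovered from the solution sets]\label{T:poly}
Assume $(A)$ and $(B)$, and let $D$ be infinite. Suppose that one of the following conditions holds:
\begin{itemize}
\item[$(a)$] the cone $C$ is polyhedral;
\item[$(b)$] some $\lambda\in\Lambda$ is bounded above on $\bigcup_nF_n(D_n)$, as is the case if this set is bounded.
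\end{itemize}
Then $(\Gamma)$, $(S_1)$, $(S_2)$ and $(S_3)$ are equivalent.
\end{theorem}

\begin{proof}
By Proposition \ref{P:direct}, it suffices to derive $(\Gamma)$ from $(S_3)$. Take $\{z_n\}$ from Proposition \ref{P:shift}. Then $F_n-z_n$ satisfies \eqref{E:upper}. In case $(b)$, we have $F_n(u)^R=F_n(u)$ for some $R$ independent of $n$ and $u$. So \eqref{E:lower} for $F_n-z_n$ follows from Proposition \ref{P:shift}$(c)$.

In case $(a)$, write $p=\max_{j\le m}\lambda_j$ and $R:=\sup_np(z_n)$. Let $\{S_n\}$ be attained, $s\in S_n$ and $j\le m$. If $\lambda_j(s)>R$, then $\lambda_j(z_n-s)<0$. Otherwise $\lambda_j(z_n-s)\le\delta(z_n,S_n\cap\{\lambda_j\le R\})$. Hence
\[
\delta(z_n,S_n)\le\max\Big\{0,\ \max_{j\le m}\delta\big(z_n,S_n\cap\{\lambda_j\le R\}\big)\Big\},
\]
and $z_n\lesssim S_n$ by Proposition \ref{P:shift}$(b)$. The transfer property now gives $F(u)+z_n\lesssim F_n(u_n)$ whenever $u_n\to u$.
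\end{proof}

\begin{remark}
By Theorem \ref{T:values}, $(\Gamma)$ implies that the maps $F_n-z_n$ satisfy $(B)$. So, for a polyhedral cone and an infinite domain, $(\Gamma)$ holds if and only if $(S_1)$ holds and suitable translates of the $F_n$ satisfy $(B)$.
\end{remark}

\noindent The class of cones in Theorem \ref{T:poly}$(a)$ cannot be enlarged. To see this we use Choquet's lemma \cite[Proposition 25.13]{CHO69}: in a compact convex subset of a Hausdorff locally convex space, the open slices containing an extreme point form a base of neighborhoods of that point.

\begin{theorem}[Necessity of polyhedrality]\label{T:nonpoly}
Suppose that $C$ is not polyhedral. Let $D_n=D=[0,1]$ and $F\equiv\{0\}$. There are continuous single-valued maps $F_n$ that satisfy $(A)$, $(B)$ and $(S_1)$, but not $(\Gamma)$.
\end{theorem}

\begin{proof}
By the Krein--Milman theorem, $\Lambda$ has infinitely many extreme points. Being a compact Hausdorff space, $\Lambda$ therefore has pairwise disjoint open subsets $U_1,U_2,\dots$, each containing an extreme point. By Choquet's lemma, there is $v_n\in Z$ whose minimum over $\Lambda$ is smaller than its minimum over $\Lambda\setminus U_n$. After rescaling $v_n$ and adding a multiple of $e$, we have
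\[
\min_{\lambda\in\Lambda}\lambda(v_n)=-1,\qquad\lambda(v_n)\ge n\ \text{ for }\lambda\in\Lambda\setminus U_n .
\]
Put $F_n(x):=\{\sin^2(n\pi x)\,v_n\}$. Then $(A)$ and $(B)$ hold. Each value of $F_n$ is taken within distance $1/n$ of every point. So the transfer property holds with $S_n=F_n(y_n)$, and external stability holds at every $G$.

Let $G\in\Pert$ and $y\in\GE(H)$. Choose $y_n\to y$ with $F_n(y_n)=\{0\}$, and let $x_n\in\GE(H_n)$ dominate $y_n$. Write $F_n(x_n)=\{\theta_nv_n\}$. Given a cluster point $x$ of $\{x_n\}$, pass to a subsequence along which $x_n$ tends to $x$ and $\theta_n$ tends to some $\theta\in[0,1]$. With $A:=G(x)$, we have $A+\theta_nv_n\lesssim G(y)$. Hence $\delta(A+\theta_nv_n,A)\le L$ eventually, where $L:=d(G(y),A)+1<\infty$.

Suppose that $\theta>0$, and let $n<m$ be large indices of the subsequence. Each $\lambda\in\Lambda$ lies outside $U_n$ or outside $U_m$, so $(\theta n/2-1)e\le_C\theta_nv_n+\theta_mv_m$. Therefore
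\[
\theta n/2-1\le\delta(A+\theta_nv_n+\theta_mv_m,A)\le2L,
\]
which is false for large $n$. Thus $\theta=0$. Since $-\theta_ne\le_C\theta_nv_n$, we get $G(x)\lell G(y)$, and so $H(x)\eql H(y)$. This proves $(S_1)$.

If $(\Gamma)$ held, \eqref{E:lower} would give $z_n\lesssim0$ and $z_n\lesssim v_n$, while \eqref{E:upper} would give $t_nv_n\lesssim z_n$ for some $t_n\in[0,1]$. From $t_nv_n\lesssim0$ and $p(v_n)\ge n$ we get $t_n\to0$. From $t_nv_n\lesssim v_n$ and $p(-v_n)=1$ we get $t_n\to1$, a contradiction.
\end{proof}

\noindent We end with three examples, in which $X=\R$ and $D=[0,1]$. The first shows that both kinds of stability are needed in Theorem \ref{T:poly}, and that so are nonconvex perturbations.

\begin{example}
Let $Z=\R^2$, $C=\R^2_+$, $D_n=D$, and let $K$ be the segment from $(0,1)$ to $(1,0)$. Since $\inf_zd(K,z)>0$, property $(\Gamma)$ fails in both of the following cases.

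If $F\equiv\{0\}$ and $F_n\equiv K$, external stability holds at every $G$ by Example \ref{X:transfer} and Theorem \ref{T:ext}. For convex-valued $G$, the maps $H$ and $H_n$ even have the same solution sets. This follows from R\aa dstr\"om's law \cite{RAD52}, by which $B+K\subseteq A+K$ implies $B\subseteq A$ for closed convex $A$.

If $F\equiv K$ and $F_n\equiv\{0\}$, internal stability holds at every $G$. Indeed, for $y\in\GE(H)$, take $x\in\GE(H_1)$ with $G(x)\lell G(y)$. Then $H(x)\lell H(y)$, and the constant sequence $x_n=x$ is as required.
\end{example}

\begin{example}[Hypothesis $(B)$ cannot be omitted]
Let $Z=\R^2$, $C=\R^2_+$, $e=(1,1)$, $F\equiv\{0\}$ and $D_n=\{j/n\mid0\le j\le n\}$. With $w_n:=(n^2,-n)$, let $F_n(j/n)$ be $\{0\}$ for even $j$ and $\{w_n\}$ for odd $j$. The transfer property holds as in Theorem \ref{T:nonpoly}. Property $(\Gamma)$ fails, since \eqref{E:lower} would force $z_n\lesssim(0,-n)$, which rules out \eqref{E:upper}.

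Fix $G\in\Pert$, and let $A:=G(0)$ and $L:=2\max_{u\in D}d(G(u),A)$. Call $n$ bad if, for $H_n$, some even point dominates an odd one and some odd point dominates an even one. In that case $d(A+w_n,A)\le L$. If $n$ and $m\ge n^2+n$ are both bad, then $m(n-1)e\le_Cw_m-mw_n$ gives
\[
m(n-1)\le\delta(A+w_m-mw_n,A)\le(m+1)L,
\]
so $n\le2L+1$. Hence only finitely many $n$ are bad. For the other $n$, the points of one parity are dominated only by points of the same parity. Given $y\in\GE(H)$, take $y_n\to y$ of that parity and $x_n\in\GE(H_n)$ dominating $y_n$. Then $G(x_n)\lell G(y_n)$ eventually, which gives internal stability. Thus $(S_1)$ holds.
\end{example}

\begin{example}[Boundedness of the values of $F$ is not enough]
Let $Z=\ell^\infty$ with its positive cone and unit vectors $e_n$, and let $e=(1,1,\dots)$ and $D_n=D$. Let $K$ be the set of finitely supported sequences with entries in $[-1,0]$. Put $F\equiv K$ and
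\[
F_n(x):=K+w_n(x),\qquad w_n(x):=\sin^2(n\pi x)\,e_n+\cos^2(n\pi x)\,e_{n+1}.
\]
All assumptions of Theorem \ref{T:poly}$(b)$ hold, except that $K$ is not $C$-totally bounded. The transfer property holds with $S_n=\{w_n(y_n)\}$. It gives external stability, since that part of Theorem \ref{T:ext} does not use total boundedness.

Let $y\in\GE(H)$ and let $x_n\in\GE(H_n)$ dominate $y$. Each $b\in K$ lies in $F_n(y)$ eventually, and $K\lell F_n(x_n)$. So $K+G(x_n)\lell b+G(y)$ eventually. It follows that $H(x)\lell H(y)$ at every cluster point $x$, and $(S_1)$ holds. By Lemma \ref{L:delta}$(d)$, property $(\Gamma)$ would give $z_n\lesssim e_n$ and $z_n\lesssim e_{n+1}$, hence $z_n\lesssim0$. It would also give $w_n(u_n)\lesssim z_n$ for some points $u_n$. This is impossible, since $p(w_n(u_n))\ge1/2$.
\end{example}

\section{Conclusion and open questions}\label{S:concl}

Under Hypothesis $(A)$ and on infinite domains, the sequential Gamma-cone convergence is exactly the convergence that preserves optimal values and makes solution sets stable under all continuous perturbations. When the optimal values are only bounded, the solution sets determine it up to translations precisely for polyhedral cones. Three questions are left open.\\

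\noindent First, for a nonpolyhedral cone, $(S_1)$ is strictly weaker than $(\Gamma)$ even under $(B)$. We do not know an intrinsic description of $(S_1)$ in that case. It would follow from a counterpart of Theorem \ref{T:ext} for internal stability alone.\\

\noindent Second, Proposition \ref{P:simul} uses infinitely many points of $D$. Some restriction is needed in Theorem \ref{T:poly}, since $(S_1)$ always holds when $D_n=D$ is a singleton. We do not know whether a fixed finite number of points is enough.\\

\noindent Third, our proofs use diagonal arguments and give no rates. It would be useful to estimate the distance between $F_n-z_n$ and $F$ from the solution sets of finitely many perturbed problems.

\end{document}
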